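# A complexity barrier for optimal Petrov–Galerkin operator networks in three dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal weighting functions make a Petrov–Galerkin method return a best approximation. Operator networks such as PG-VarMiON rely on a neural network to represent these functions where no formula is known. We ask whether a small network can do so uniformly in the Péclet number $\mathrm{Pe}$. We construct one steady, incompressible, real-analytic flow in three dimensions with the following property: any network that approximates its optimal weighting functions noticeably better than the zero function yields Boolean circuits for a PSPACE-complete problem. We also prove a converse. Networks of size polylogarithmic in $\mathrm{Pe}$ therefore attain a relative error of 99% for all analytic flows if and only if $\mathrm{PSPACE}\subset\mathrm{P/poly}$. Under a standard hardness hypothesis, the necessary size is a power of $\mathrm{Pe}$. The lower bound also holds for a smooth flow in the unit cube with the sine trial basis. A related bound holds for predicting a single solution coefficient along a one-parameter family of flows.

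## 1 Introduction

Barrett and Morton [3] showed that suitable weighting functions make a Petrov–Galerkin discretization of the advection-diffusion equation optimal in a prescribed norm. These functions solve adjoint problems, and formulas for them exist only in special cases; see [2, 3]. Charles et al. [10] proposed to represent them by a neural network. The error estimate for their operator network, PG-VarMiON, consists of a projection error, a quadrature error and the $L^2$ error in the weighting functions. It leaves open how large a network must be to make the last term small. The important case is that of dominant advection, since a mesh that resolves all scales already succeeds at a cost polynomial in $\mathrm{Pe}$.

Known expression rates give reason for optimism. Networks approximate weighted analytic functions with point and edge singularities at exponential rates [19]. For singularly perturbed two-point problems there are rates uniform in the small parameter [21, 22], and these are exponential for analytic data. Lower bounds such as those of Lanthaler and Stuart [18] concern worst-case operators in large regularity classes. They do not apply to a fixed linear equation with analytic coefficients.

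A separate literature studies computation by dynamical systems. Moore [20] encoded Turing machines in planar maps. Such encodings have been realized by Euler flows [9] and by flows on thickened graphs [11]. Braverman, Rojas and Schneider [8] related noise of size $\varepsilon$ to memory of size $\log(1/\varepsilon)$, using hard maps that depend on $\varepsilon$. Hardness of the Poisson problem at high precision is known for non-analytic data [15]. These results give no lower bound at a fixed relative error, because the part of a solution that performs the computation may carry a negligible share of its norm.

In this paper we show that the question left open in [10] is equivalent to a question in circuit complexity. For one analytic flow and every large $\mathrm{Pe}$, a PG-VarMiON that improves noticeably on the zero operator decides a linear-space language on inputs of length proportional to $\log \mathrm{Pe}$ (Theorem 4.5). So does a network that predicts one solution coefficient as the velocity varies, even up to a factor $\mathrm{Pe}^\beta$ (Theorem 4.6). Conversely, if $\mathrm{PSPACE}\subset\mathrm{P/poly}$, then polylogarithmic networks exist for all analytic data (Theorem 4.7). Thus the complexity assumption in our size bounds cannot be removed without proving it.

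The main difficulty is to make the hard part of the weighting function carry almost all of its norm. Our flow has one thin recirculating tube for each word in a hard set. A weak shear drains each tube at a rate exponentially small in the length of its word. Short words are then emptied by advection and long words by diffusion. The weighting function concentrates on words of length proportional to $\log\mathrm{Pe}$, and it is spread almost evenly over the tubes of each length.

Section 2 fixes the setting, and Section 3 constructs the flow. Section 4 proves the concentration estimate, the lower bounds and the converse. Section 5 discusses the scope of the results.

## 2 Problem Formulation

### 2.1 Optimal weighting functions

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $\boldsymbol c$ be a smooth field with $\nabla\cdot\boldsymbol c=0$, and let $0<\kappa\le 1/2$. We consider

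$$-\kappa\Delta u+\boldsymbol c\cdot\nabla u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega. \tag{2.1}$$

The Péclet number is proportional to $1/\kappa$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and take this as the optimal norm. The optimal weighting function $\psi$ of a trial function $\phi$ solves

$$-\kappa\Delta\psi-\boldsymbol c\cdot\nabla\psi=\phi\quad\text{in }\Omega,\qquad \psi=0\quad\text{on }\partial\Omega, \tag{2.2}$$

so that $(u,\phi)=(f,\psi)$. Let $\phi_1,\dots,\phi_N$ be an orthonormal basis of a trial space $\bar{\mathbb V}$. The best approximation of $u$ and the PG-VarMiON prediction are

$$\bar G_\kappa f=\sum_i (f,\psi_i)\phi_i,\qquad \hat Gf=\sum_i(f,\hat\psi_i)\phi_i, \tag{2.3}$$

where $(\hat\psi_1,\dots,\hat\psi_N)$ is a network. We grant the method exact inner products and measure $\hat G-\bar G_\kappa$ in the operator norm on $L^2(\Omega)$.

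### 2.2 Networks and circuits

A feedforward network has *size* $S$ if it has at most $S$ neurons and at most $S$ nonzero real weights and biases, each of modulus at most $2^S$. The depth is unrestricted. The activation is a fixed Lipschitz function computable in polynomial time, such as ReLU, the hat function, tanh or sine.

The lower bounds use only two properties of such a network. Its Lipschitz constant is $2^{O(S^2)}$. On a fixed bounded set, rounding gives a Boolean circuit of size polynomial in $S$ and $k$ that evaluates it to accuracy $2^{-k}$.

For a language $L\subset\{0,1\}^*$, let $\mathrm{CC}_L(k)$ be the least circuit size that suffices to decide $L$ at each input length at most $k$. The class $\mathrm{P/poly}$ consists of the languages for which this is polynomial in $k$. The language of true quantified Boolean formulas is PSPACE-complete and decidable in linear space, and it is conjectured not to lie in $\mathrm{P/poly}$ [1]. The following stronger hypothesis is standard in derandomization [16].

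**Hypothesis (H).** Some language $L$ decidable in linear space satisfies $\mathrm{CC}_L(k)\ge 2^{\beta_0 k}$ for some $\beta_0>0$ and all large $k$.

We use the polynomial reconstruction theorem of Sudan, Trevisan and Vadhan [23]. In the following form, the randomness of their algorithm has been removed by the usual majority argument.

**Theorem 2.1** ([23]). *There is an absolute constant $C_0$ with the following property. Let $\mathbb F$ be a finite field and let $p:\mathbb F^r\to\mathbb F$ have total degree at most $D_0$. Suppose a circuit of size $S$ agrees with $p$ on a fraction at least $C_0\sqrt{D_0/|\mathbb F|}$ of the inputs. Then $p$ is computed everywhere by a circuit of size polynomial in $S$, $r$, $D_0$ and $|\mathbb F|$.*

## 3 Construction of the Flow

Fix a language $L$ decidable in linear space. Nothing in this section depends on $\kappa$.

### 3.1 A hard set of words

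For $j\ge3$ put $h=2^j$. Let $\mathbb F$ be the field with $h^{42}$ elements, in a standard binary representation, and let $H$ consist of its first $h$ elements. Identify $H^h$ with $\{0,1\}^{jh}$. Assign the value one to the strings $x10\cdots0$ with $x\in L$, and zero to all others. Let $p_j:\mathbb F^h\to\mathbb F$ interpolate these values, with degree less than $h$ in each variable. Its total degree is at most $h^2$.

A pair $(a,b)\in\mathbb F^h\times\mathbb F$ has $k_j=42j(h+1)$ bits. We write these bits with the digits $1$ and $2$, and pad them with zeros:

$$\omega(a,b)=0^{8k_j}\,(a,b)\,0^{k_j},\qquad \mathcal Z=\{\omega(a,p_j(a)) : j\ge 3,\ a\in\mathbb F^h\}.$$

We call the lengths $n=10k_j$ *levels*. The ratio of consecutive levels lies in $[2,3]$. Lagrange's formula evaluates $p_j$ in space $O(k_j)$, so $\mathcal Z$ is decidable in linear space.

### 3.2 A reversible machine

We first describe a deterministic machine with two tracks. Its alphabet $\Sigma$ consists of a marker $\diamond$ and the *ordinary* letters $\{0,1,2\}\times\{0,\dots,K-1\}$. A *stack* is a finite word of ordinary letters followed by either $\diamond$ or an unreadable symbol $\bot$. A *configuration* consists of a state and a left and a right stack, both read outward from the head. Its *length* is its number of ordinary letters.

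Every state other than the halting state faces left or right, and reads the top of that stack.

- On an ordinary letter, a *moving rule* pops it and pushes a letter with the same first component onto the other stack. The new state faces the same way or is the halting state.
- On $\diamond$, a *turning rule* leaves both stacks unchanged. The new state faces the other way or is the halting state.
- On $\bot$, no rule applies.

The machine repeats four phases, which use disjoint sets of states.

1. Starting at the right marker, it checks that the second track is zero, and halts otherwise.
2. It tests whether the first track lies in $\mathcal Z$, and halts on rejection. The test is simulated on the second track, one step per round trip. Part of that track is a clock, which increases by one in each round trip and is otherwise untouched. The machine halts if the clock overflows. We take $K$ so large that a properly started test of a word in $\mathcal Z$ finishes in time.
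3. It sets the second track to zero.
4. It adds one to the second track, read in base $K$, once per round trip. Overflow is detected at the right marker. A turning rule, the *restart rule*, then leads to phase 1.

Form the directed graph of configurations of a given length $n$. Out-degrees are at most one, so each component is either a tree with one sink or contains exactly one cycle. A cycle must turn at two markers. It cannot remain in a single phase, so it uses the restart rule.

Hence the cycles correspond exactly to the words $\omega\in\mathcal Z$ of length $n$. The cycle of $\omega$ has at least $nK^n$ vertices, and at least $K^n$ of them have the head at the right marker. Its component has $O(nK^n)$ vertices, since the first track never changes. By the check in phase 1, the component contains only one restart edge.

We make the machine reversible by the Euler tour method of Lange, McKenzie and Tapp [17]. A *port* is a rule together with a direction, forward or backward. Each port reads one specified stack. A *dart* is a configuration together with a port.

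The *flip* of a dart applies the rule in the indicated direction and reverses that direction. If the rule cannot be applied, the flip fixes the dart. The *rotation* advances the port in a fixed cyclic order of all ports. The *tour* is the flip followed by the rotation, and it permutes the darts of length $n$.

A dart is *forbidden* if its state is halting, if its port reads $\bot$, or if its flip traverses a restart edge backward.

**Lemma 3.1.** *There is exactly one tour orbit without forbidden darts for each $\omega\in\mathcal Z$, and there are no others. If $\omega$ has length $n$, this orbit has period $T\asymp nK^n$. It uses the restart rule once and reads the left marker. At least $K^n$ of its darts have the head at the right marker.*

*Proof.* A closed walk in a tree crosses each of its edges in both directions. A tour orbit in a tree is therefore invariant under the flip, and hence under the rotation. So it contains every dart of the component. The sink has a forbidden dart, which excludes tree components.

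Now consider the component of a cycle. Deleting its restart edge leaves a tree, whose tour is a single orbit. Restoring the edge composes this permutation with the transposition of the two darts of that edge. The orbit splits into two, one containing each dart.

The orbit containing the forward dart has no forbidden dart. It crosses the restart edge once and returns through the tree, so it traverses every edge of the cycle. The remaining claims follow from the counts above. ∎

### 3.3 An area-preserving map

We encode stacks by real numbers, following Moore [20]. Number the letters of $\Sigma$ from $0$, giving $(0,0)$ the number $0$, and put

$$B=24|\Sigma|,\qquad m=10^5B,\qquad \sigma_i(x)=(x+12i)/B.$$

The intervals $\sigma_i[-5,5]$ are disjoint and lie in $(-\frac12,\frac12)$.

Give each pair of a state and a port its own copy of $[-5,5]^2$, with coordinates $z=(z_1,z_2)$. Place these squares disjointly in a closed rectangle $D'$ inside an open rectangle $D$. In a square whose port reads the right stack, take the rectangles $(-\lambda,\lambda)\times\sigma_i(-\lambda,\lambda)$ for $i\in\Sigma$. For the left stack take their transposes. Omit the rectangles of the halting state and the rectangle of the backward restart. Call the union of the rest $R_\lambda$, and write $R=R_4$.

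The tour defines a map $F$ on $R_5$. A move to the right that pops $i$ and pushes $i'$ acts by

$$(z_1,z_2)\mapsto(\sigma_{i'}z_1,\sigma_i^{-1}z_2).$$

A move to the left is symmetric, and all other steps act by the identity. The image is placed in the square of the next state and port. The map $F$ preserves area. It is injective, because the flip permutes the rectangles before any are omitted.

To a stack $i_1\cdots i_k\diamond$ we assign the interval $\sigma_{i_1}\cdots\sigma_{i_k}\sigma_\diamond(-4,4)$. To a stack $i_1\cdots i_k\bot$ we assign the set

$$\sigma_{i_1}\cdots\sigma_{i_k}\Big((-4,4)\setminus\bigcup_i\sigma_i(-4,4)\Big).$$

The *box* of a dart is the product of the sets of its two stacks, in its own square. Boxes are disjoint, and each is a union of boundedly many rectangles. The box of a forbidden dart misses $R$. Every other box lies in $R$ and is mapped by $F$ onto the next box of the tour.

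When both stacks end in $\diamond$, the box has affine coordinates $\xi=(\xi_1,\xi_2)\in(-4,4)^2$. The map $F$ preserves these coordinates, and $dz=B^{-n-2}d\xi$.

Finally we add the drain. For a parameter $|s|<2$, let $F_s$ equal $F$, except on the forward restart rectangle. There we precede $F$ by the shear

$$z_2\mapsto z_2+\delta/B,\qquad \delta=\varepsilon_0\Big(\frac{z_1-s}{8}\Big)^m\ge0. \tag{3.1}$$

The constant $0<\varepsilon_0<\frac12$ is fixed below. On the restart box of a word in $\mathcal Z$, the shear is $\xi_2\mapsto\xi_2+\delta$. We take $s=0$ except in Theorem 4.6 and the lemmas it uses.

### 3.4 The velocity field and the domain

Let $D^+\supset\overline D$ be an open rectangle. Glue the slab $D^+\times(-\frac1{10},\frac6{10})$ to the handles $R_{9/2}\times(\frac12,1)$. Use the identity for $\tau<\frac6{10}$, and

$$(z,\tau)\sim(F_sz,\tau-1)\qquad\text{for }\tau>\tfrac9{10}.$$

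The transition maps are polynomial in $(z,\tau,s)$ and preserve $\partial_\tau$ and $dz\,d\tau$. We obtain an analytic family of three-manifolds. For $z\in R$ we also write $(z,\tau)$ for the point reached from $(z,0)$ along $\partial_\tau$. Define the nested sets

$$\begin{aligned}
\mathcal K&=(D'\times[\tfrac1{16},\tfrac3{16}])\cup(\overline{R_1}\times[\tfrac18,\tfrac98]),\\
\mathcal O&=(D\times(0,\tfrac14))\cup(R_2\times[\tfrac14,1]),\\
\mathcal C&=(D\times[0,\tfrac12])\cup(R\times[0,1]).
\end{aligned}$$

Here $\mathcal K$ is a compact ball with handles, $\mathcal O$ is open, and $\mathcal C$ is relatively compact.

These manifolds embed smoothly in $\mathbb R^3$. Indeed, there is an isotopy $F_{s,\tau}$ from the inclusion of $R_{9/2}$, for $\tau\le\frac7{10}$, to $F_s$, for $\tau\ge\frac8{10}$. To obtain it, apply the shear gradually, shrink the rectangles, move their centers without collisions, and expand them again. Map the handles by $(F_{s,\tau}z,\tau \bmod 1)$ and the slab by $(z,\tau\bmod 1)$. The target $\mathbb R^2\times\mathbb R/\mathbb Z$ is an open solid torus.

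For $\varepsilon_0=0$, thicken $\mathcal K$ to a smooth compact handlebody $Y\subset\mathbb R^3$ with $\mathcal K\subset\operatorname{int}Y$ and $Y\subset\mathcal O$. Fix $\varepsilon_0>0$ so small that these inclusions persist for all $|s|\le1$.

By Grauert's embedding theorem [12] and the Weierstrass theorem, smooth maps from a real-analytic manifold to $\mathbb R^3$ can be approximated in $C^1$ on compact sets by analytic maps. We apply this to the total space of the family. It gives embeddings $e_s$ of neighborhoods of $\overline{\mathcal C}$, jointly analytic in the point and in $s\in[-1,1]$, for which the inclusions still hold. We identify all sets with their images and put

$$\boldsymbol c_s=\frac{\partial_\tau e_s}{|\det De_s|}\circ e_s^{-1}.$$

This field is independent of the chart, analytic and nowhere zero. It satisfies

$$\int w\,\boldsymbol c_s\cdot\nabla\zeta\,dx=\int w\,\partial_\tau\zeta\,dz\,d\tau. \tag{3.2}$$

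Taking $w=1$ and compactly supported $\zeta$ shows that $\nabla\cdot\boldsymbol c_s=0$.

We need a domain with the following property:

$$\mathcal K\subset\Omega,\quad\text{and the forward streamline of each point of }\overline\Omega\setminus\mathcal O\text{ leaves }\overline\Omega. \tag{3.3}$$

**Lemma 3.2.** *Property (3.3) can be achieved in each of two ways.*

**(A)** *The domain $\Omega$ has analytic boundary, and $\mathcal K\subset\Omega\subset\overline\Omega\subset\mathcal O$ for all $|s|\le1$.*

**(B)** *We have $s=0$, the field is extended from a neighborhood of $\overline{\mathcal C}$ to a smooth divergence-free field on $\mathbb R^3$, and a polynomial map $\Gamma$, which is a diffeomorphism near $\overline\Omega$, maps $\Omega$ onto $(0,1)^3$.*

*In both cases $\Omega$ is connected and is described by finitely many polynomial inequalities with rational coefficients.*

*Proof.* For (A), approximate a smooth defining function of $Y$ by a rational polynomial, in $C^1$ on a large rational box. Let $\Omega$ be its positivity set in that box.

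For (B), note that $\overline{\mathcal C}$ has a neighborhood that deformation retracts onto a graph. There $\boldsymbol c=\nabla\times\boldsymbol a$. Choose cutoffs in this neighborhood with $\chi'=1$ near $\overline{\mathcal C}$ and $\chi=1$ near $\operatorname{supp}\chi'$. Extend $\boldsymbol c$ as

$$\nabla\times\big(\chi\boldsymbol a+\tfrac12(1-\chi')\,\boldsymbol k\times x\big).$$

By Sard's theorem, this field has finitely many zeros for almost every small $\boldsymbol k\in\mathbb R^3$.

The complement of $Y$ in $S^3$ is connected. Triangulate its closure smoothly, with $\infty$ inside a tetrahedron, and choose a spanning tree of the dual graph. Let $X$ be the union of the closed triangles not crossed by the tree. Then $S^3\setminus(Y\cup X)$ consists of open tetrahedra joined along a tree, so it is exhausted by smooth closed balls. By Alexander's theorem [13, Theorem 1.1], the complements of these balls are diffeomorphic to $\mathbb R^3$. Thus $Y\cup X$ has arbitrarily small neighborhoods diffeomorphic to $\mathbb R^3$.

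After a small generic diffeomorphism, $X$ avoids the zeros of $\boldsymbol c$ and contains no arc of a streamline. This follows from jet transversality [14]: the vanishing of a defining function of a face and of its first three derivatives along $\boldsymbol c$ has codimension four. Hence every point of the compact set $X\setminus\mathcal O$ flows out of $Y\cup X$. By compactness, (3.3) holds for every sufficiently small neighborhood $\Omega$ of $Y\cup X$.

Map a small neighborhood diffeomorphically onto $\mathbb R^3$, sending $Y\cup X$ into $(0,1)^3$. On the preimage of $[-2,3]^3$, approximate this map in $C^1$ by a rational polynomial map $\Gamma$. Let $\Omega$ be the part of $\Gamma^{-1}((0,1)^3)$ in that preimage. A finite union of rational boxes separates this part from the rest. ∎

In case (B), the *cube problem* is (2.1) on $(0,1)^3$ with the velocity $(D\Gamma\,\boldsymbol c/|\det D\Gamma|)\circ\Gamma^{-1}$. This field is smooth, divergence-free and nowhere zero on the closed cube.

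## 4 Theoretical Analysis

Constants in $\lesssim$ and $\asymp$ may depend on the construction and on the trial space. They do not depend on $\kappa$, $s$, the word under consideration or the truncation height $M$. We assume that $\kappa$ is small and put

$$\ell=\big\lfloor\tfrac1{60}\log_B(1/\kappa)\big\rfloor,\qquad \epsilon=B^{-9\ell}.$$

There are $O(B^\ell)$ darts of length at most $\ell$, and $B^{2\ell}\kappa^{1/3}\le\epsilon^2$. The choice of $m$ ensures that

$$n\le\tfrac{30}{m}\log_B(1/\kappa)\quad\Longrightarrow\quad n\le\ell\ \text{ and }\ B^{-5n}\ge2^{-\ell/4}. \tag{4.1}$$

### 4.1 Concentration of the weighting functions

We treat both cases on the domain $\Omega$ of Lemma 3.2. The function $v=\kappa\psi$ satisfies

$$(A\nabla v,\nabla\zeta)+\kappa^{-1}(v,\boldsymbol c\cdot\nabla\zeta)=(\phi,\zeta)\qquad\forall\,\zeta\in H_0^1(\Omega). \tag{4.2}$$

In case (A), $A=I$. In case (B), we have pulled back the cube problem. Then $A$ is a fixed positive definite matrix field, and $\phi$ includes a Jacobian factor.

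Assume for now that $0\le\phi\lesssim1$. The advective term vanishes when (4.2) is tested with truncations of $v$. Stampacchia's argument therefore gives the bounds $0\le v\lesssim1$ and $\|\nabla v\|\lesssim1$; see [5]. Moreover $v\in H^2(\Omega)$, so its extension by zero is continuous.

For $M\ge0$ let $w=(v-M)_+$. Testing with $w\zeta$, for any Lipschitz $\zeta$, gives

$$\int\zeta A\nabla w\cdot\nabla w+\int wA\nabla w\cdot\nabla\zeta+\frac1{2\kappa}\int w^2\,\boldsymbol c\cdot\nabla\zeta=\int\phi w\zeta. \tag{4.3}$$

In particular,

$$\int w^2\,\boldsymbol c\cdot\nabla\zeta\le C\kappa\|\zeta\|_{W^{1,\infty}}\qquad\text{if }\zeta\ge0. \tag{4.4}$$

The *column* over $U\subset D$ is the set of $(z,\tau)\in\mathcal C$ with $z\in U$ and $0\le\tau\le 1$. Put $\mu_\tau(U)=\int_Uw^2(z,\tau)\,dz$, where the integrand is zero if $(z,\tau)\notin\mathcal C$.

**Lemma 4.1.** *We have $\int_{\Omega\setminus\mathcal O}w^2\lesssim\kappa$. If $U$ is a union of boundedly many rectangles and $F_s(U\cap R_2)\subset U'$, then*

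$$\mu_\tau(U)\le\mu_{\tau'}(U)+C\kappa^{1/3}\quad(0\le\tau\le\tau'\le1),\qquad \mu_1(U)\le\mu_0(U')+C\kappa^{1/3}.$$

*Proof.* By (3.3), each point of $\overline\Omega\setminus\mathcal O$ lies in a flow box that ends outside $\overline\Omega$. In this flow box choose $\zeta\ge0$ that increases along streamlines near the point and decreases only outside $\overline\Omega$. A finite sum of such functions satisfies $\boldsymbol c\cdot\nabla\zeta\ge0$ on $\Omega$ and $\boldsymbol c\cdot\nabla\zeta\ge1$ on $\Omega\setminus\mathcal O$. Now (4.4) gives the first claim.

Since $w^2$ is bounded in $H^1$, its integral over a fixed set of $z$ is uniformly $\frac12$-Hölder in $\tau$, as long as the points remain in $\mathcal C$. Put $\eta=\kappa^{2/3}$. Averaging the first claim over a $\tau$-interval of length $\eta$ gives

$$\mu_\tau(D\setminus R_2)\lesssim\kappa/\eta+\eta^{1/2}\lesssim\kappa^{1/3}\qquad(\tau\ge\tfrac14). \tag{4.5}$$

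Suppose that $U$ is a rectangle with $U\times[\tau,\tau']\subset\mathcal C$. In (4.4) take a product of a cutoff for $U$ and a trapezoidal cutoff for $[\tau,\tau']$, both with transition width $\eta$. By (3.2),

$$\mu_\tau(U)-\mu_{\tau'}(U)\le C(\eta+\eta^{1/2}+\kappa/\eta).$$

If $\tau'-\tau<2\eta$, Hölder continuity gives the same bound. This proves the first inequality for $U\cap R_2$. For $U\setminus R_2$, use it up to time $\frac14$ and use (4.5) afterwards. The second inequality follows from (4.5), because $F_s$ preserves area. ∎

For $\omega\in\mathcal Z$, the *tube* $\mathcal T_\omega$ is the union of the columns over the boxes of its orbit in Lemma 3.1. If $\omega$ has length $n$, then $|\mathcal T_\omega|\asymp V_n:=nK^nB^{-n}$.

**Lemma 4.2.** *The integral of $v^2$ outside the tubes of words of length at most $\ell$ is $O(2^{-\ell})$.*

*Proof.* Take $M=0$. Lemma 4.1 handles $\Omega\setminus\mathcal O$ and the column over $D\setminus R$.

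If a point of $R$ is not in a box of length at most $\ell$, then one of its coordinates lies in an interval $\sigma_{i_1}\cdots\sigma_{i_k}(-4,4)$ with $k=\lceil\ell/2\rceil$. Such points have area $\lesssim(|\Sigma|/B)^{\ell/2}\le2^{-\ell}$, and $v$ is bounded.

Every remaining box outside the tubes reaches a forbidden dart in $O(B^\ell)$ steps. Iterate Lemma 4.1, taking $U'=\emptyset$ in the last step. The column of such a box contributes $O(B^\ell\kappa^{1/3})$. The sum over all these boxes is $O(\epsilon^2)$. ∎

It is known that a strong drift confines solutions to the first integrals of the flow [4]. We need a quantitative version that is sharp up to powers of $\ell$ in each tube.

**Lemma 4.3.** *Let $\omega\in\mathcal Z$ have length $n\le\ell$ and period $T$. Let $\bar\delta$ be the supremum of $\delta$ on its restart box. Assume that $\delta\gtrsim\bar\delta$ on that box, or that $\bar\delta\le\kappa$. Put*

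$$\Lambda=B^{2n}+\frac{\bar\delta}{\kappa T}.$$

*Then, for a constant $C_1$,*

$$\int_{\mathcal T_\omega}(v-C_1\ell^2/\Lambda)_+^2\lesssim\ell\epsilon. \tag{4.6}$$

*If also $\phi\gtrsim1$ on $\mathcal K$, then*

$$V_n\Lambda^{-2}\lesssim\int_{\mathcal T_\omega}v^2+\epsilon. \tag{4.7}$$

*Proof.* Parametrize the tube by $(\xi,t)\in(-4,4)^2\times[0,T]$, with the restart column last. Put $I_k=\int_{\mathcal T_\omega}w^k\,dz\,d\tau$. Let $\gamma(t)$ be the integral of $w^2\,dz$ over the section at time $t$. Let $\gamma^*(t)$ be the part of this integral over the *margin* $\max(|\xi_1|,|\xi_2|)\ge2$.

*Step 1: transport.* Following Lemma 4.1 around the tube gives $\gamma(t)\le\gamma(t')+CT\kappa^{1/3}$ for all $t,t'$. The set $|\xi_1|\ge2$ lies outside $R_2$ when the left marker is read. The set $|\xi_2|\ge2$ lies outside $R_2$ in the restart column, before the shear acts. Applying Lemma 4.1 to these sets as well, we get

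$$|T\gamma(t)-I_2|+T\gamma^*(t)\lesssim T^2\kappa^{1/3}\lesssim\epsilon^2. \tag{4.8}$$

*Step 2: energy estimates.* Put $\tilde\xi=(\xi_1,\ \xi_2+(t-T+1)_+\delta)$. These coordinates match across the shear. If $\chi$ is a fixed smooth function supported in $[-3,3]^2$, then $\zeta=\chi(\tilde\xi)$ extends by zero to a Lipschitz function with $|\nabla\zeta|\lesssim B^n$. We have $\partial_\tau\zeta=\delta\,\partial_2\chi(\tilde\xi)$ in the last column, and $\partial_\tau\zeta=0$ elsewhere.

Fix such a function $0\le\chi_0\le1$, equal to one on $[-\frac52,\frac52]^2$. Put $\mathcal E=\int\chi_0(\tilde\xi)|\nabla w|^2$. The derivatives of $\chi_0(\tilde\xi)$ are supported in the margin. By (4.8), their contribution to (4.3) is at most

$$CB^n\epsilon+C\frac{\bar\delta}{\kappa T}\epsilon^2\lesssim\Lambda\epsilon.$$

Thus the choice $\zeta=\chi_0(\tilde\xi)$ gives

$$\mathcal E\lesssim I_1+\Lambda\epsilon. \tag{4.9}$$

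If $\delta\gtrsim\bar\delta$, the choice $\zeta=(4+\tilde\xi_2)\chi_0(\tilde\xi)$ and (4.8) give

$$\frac{\bar\delta}{\kappa T}I_2\lesssim I_1+B^n(I_2\mathcal E)^{1/2}+\Lambda\epsilon\lesssim I_1+\mathcal E+B^{2n}I_2+\Lambda\epsilon. \tag{4.10}$$

If $\bar\delta\le\kappa$, the resulting bound is trivial.

In a column with the head at the right marker, $|\partial_{\xi_1}w|\lesssim B^{-n}|\nabla w|$. On each line with $|\xi_2|<2$ in such a column, use

$$\int_{-2}^{2}w^2\,d\xi_1\lesssim\int_{-5/2}^{5/2}|\partial_{\xi_1}w|^2\,d\xi_1+\int_2^{5/2}w^2\,d\xi_1.$$

By Lemma 3.1 there are $\gtrsim T/n$ such columns. Summing over them and using (4.8), we obtain

$$B^{2n}I_2\lesssim n(\mathcal E+\Lambda\epsilon). \tag{4.11}$$

*Step 3: the upper bound.* Estimates (4.9)–(4.11) show that

$$I_2\le C\ell\,(I_1/\Lambda+\epsilon)\qquad\text{for every }M\ge0.$$

Since $dI_2/dM=-2I_1$, Gronwall's inequality gives

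$$I_2(M)\le C\ell\epsilon+I_2(0)\exp\big(-2\Lambda M/(C\ell)\big).$$

This proves (4.6) for large $C_1$.

*Step 4: the lower bound.* Take $M=0$. Choose a smooth $\chi_1\ge0$ with integral one and support in $[-\frac12,\frac12]^2$. Then $\zeta=\chi_1(\tilde\xi)$ is supported where $|\xi_1|,|\xi_2|\le1$, and this support lies in $\mathcal K$. Use $\zeta$ in (4.2). The Cauchy–Schwarz inequality, with (4.8) in the last column, gives

$$V_n\lesssim B^n(V_n\mathcal E)^{1/2}+\frac{\bar\delta}{\kappa T}\big(V_n(I_2+\epsilon^2)\big)^{1/2}.$$

Apply Young's inequality to the first term, followed by (4.9) and $I_1\lesssim(V_nI_2)^{1/2}$. We find

$$V_n/\Lambda\lesssim(V_nI_2)^{1/2}+B^{2n}\epsilon.$$

Square this and divide by $V_n\ge B^{-n}$. Since $B^{5n}\epsilon^2\le\epsilon$, we obtain (4.7). ∎

Now let $s=0$. For any word $\omega=\omega(a,b)$ of length $n$, consider all darts whose stacks end in markers and whose first track is $\omega$. Let $E_\omega$ be the union of the columns over their boxes. These sets are disjoint up to null sets, and $|E_\omega|\asymp V_n$. For $\omega\in\mathcal Z$, the tube $\mathcal T_\omega$ fills a fixed fraction of $E_\omega$. This is the purpose of phase 4.

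Let $E_n$ be the union of the $E_\omega$ over the words $\omega\in\mathcal Z$ of length $n$. Let $\mathcal N$ be the set of levels in $[\ell/m,\ell]$, which has bounded cardinality. Put

$$\Lambda_n=B^{2n}+\frac{B^{-mn/10}}{\kappa\, nK^n},\qquad \Theta^2=\sum_{n\in\mathcal N}|E_n|\,\Lambda_n^{-2}.$$

**Proposition 4.4.** *We have $\Theta\gtrsim2^{-\ell/8}$. If $|\phi|\lesssim1$, with no sign condition, then*

$$|v|\le C\ell^2\sum_{n\in\mathcal N}\Lambda_n^{-1}\mathbf 1_{E_n}+r,\qquad\|r\|\lesssim2^{-\ell/2}. \tag{4.12}$$

*If moreover $\phi\ge0$, and $\phi\gtrsim1$ on $\mathcal K$, then $\|v\|\gtrsim\Theta$.*

*Proof.* At the restart of a word of length $n$, the left stack begins with exactly $n/10$ letters numbered $0$. Hence $z_1\asymp B^{-n/10}$ and $\delta\asymp B^{-mn/10}$ on its box. So Lemma 4.3 applies, with $\Lambda\asymp\Lambda_n$.

Let $n$ be the least level with $B^{-mn/10}\le\kappa$. It satisfies the hypothesis of (4.1), belongs to $\mathcal N$, and has $\Lambda_n\le2B^{2n}$. Therefore $\Theta^2\gtrsim B^{-5n}\ge2^{-\ell/4}$.

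By the maximum principle, it suffices to prove (4.12) for $\phi=1$. Combine Lemma 4.2 with (4.6) for the $O(B^\ell)$ tubes. Levels $n<\ell/m$ have $\Lambda_n^{-1}\lesssim\kappa B^{2\ell}$, so their contribution can be included in $r$.

Finally, summing (4.7) gives $\Theta^2\lesssim\|v\|^2+B^\ell\epsilon$. The last term is $o(\Theta^2)$. ∎

### 4.2 Lower bounds for operator networks

We can now prove the main result.

**Theorem 4.5.** *Let $L$ be decidable in linear space. There exist*

**(A)** *a bounded domain in $\mathbb R^3$ with analytic boundary and a velocity field analytic near its closure, and*

**(B)** *a smooth velocity field on the closed unit cube,*

*both fields being divergence-free, nowhere zero and independent of $\kappa$, for which the following holds. Let $\bar{\mathbb V}$ be a finite-dimensional space of bounded functions that contains a continuous function positive in the domain. There are $\beta,C,\kappa_0>0$ such that, for every $\kappa<\kappa_0$, if a network of size $S$ satisfies*

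$$\|\hat G-\bar G_\kappa\|\le\Big(1-\frac1{\log(1/\kappa)}\Big)\|\bar G_\kappa\|, \tag{4.13}$$

*then*

$$\mathrm{CC}_L\big(\beta\log(1/\kappa)\big)\le\big(S+\log(1/\kappa)\big)^C. \tag{4.14}$$

*Proof.* We use the two problems of Section 3 with $s=0$.

*Step 1: the network correlates with one level.* Choose a unit vector $\phi\in\bar{\mathbb V}$ whose weighting function has $\|\psi\|=\|\bar G_\kappa\|$. Since $\bar{\mathbb V}$ is finite-dimensional, $|\phi|\lesssim1$. Proposition 4.4, applied to the positive trial function, gives $\kappa\|\psi\|\gtrsim\Theta$.

Put $\hat\psi=\sum_i(\phi,\phi_i)\hat\psi_i$ and $\rho=1/\log(1/\kappa)$. Taking adjoints in (4.13) gives $\|\psi-\hat\psi\|\le(1-\rho)\|\psi\|$. Hence $\|\hat\psi\|\ge\rho\|\psi\|$, and

$$2(\psi,\hat\psi)\ge\|\hat\psi\|^2+\rho\|\psi\|^2\ge2\rho^{1/2}\|\psi\|\,\|\hat\psi\|.$$

In case (B) we now pull back by $\Gamma$, which changes integrals of nonnegative functions by bounded factors. Let $g=|\hat\psi|/\|\hat\psi\|$ in $\Omega$, and $g=0$ elsewhere. Then $\int|v|g\gtrsim\ell^{-1/2}\Theta$. By (4.12), some level $n=10k_j\in\mathcal N$ satisfies

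$$\int_{E_n}g\ge\ell^{-3}|E_n|^{1/2}.$$

Put $\theta=\frac12\ell^{-3}|E_n|^{-1/2}$. The Cauchy–Schwarz and Chebyshev inequalities give

$$|E_n\cap\{g>\theta\}|\ge\tfrac14\ell^{-6}|E_n|,\qquad|\{g>\theta/2\}|\le16\,\ell^6|E_n|. \tag{4.15}$$

Also $\theta\|\hat\psi\|\gtrsim\ell^{-4}2^{-\ell/8}/\kappa$, which exceeds one for small $\kappa$.

*Step 2: a test for words.* A *label* consists of a state, a port, a head position, a second track of length $n$, and a point $(\xi,\tau)\in(-4,4)^2\times[0,1]$. Together with $(a,b)$, a label determines a point $(z,\tau)$ over a box with first track $\omega(a,b)$.

The test rejects if this point is not in $\mathcal C$. Otherwise it computes $x=e_0(z,\tau)$ to $k$ bits, where $k$ is a sufficiently large polynomial in $S$ and $\ell$. It accepts if the rounded point lies in $\Omega$ and the computed value of $|\hat\psi|$ there exceeds $\frac34\theta\|\hat\psi\|$.

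This test has circuits of size polynomial in $S$ and $\ell$. Indeed, the analytic map $e_0$ is evaluated by finitely many stored Taylor polynomials of degree $O(k)$, and membership in $\Omega$ is decided by rational polynomial inequalities.

Disregard the points within $O(2^{-k})$ of $\partial\Omega$, whose volume is $o(\ell^{-6}|E_n|)$. The test then accepts whenever $g(x)>\theta$, and only when $g(x)>\theta/2$. Let $\pi(a,b)$ be its acceptance probability for a uniformly random label. Since $|E_n|\asymp|\mathbb F|^hV_n$, (4.15) gives

$$\mathbb E_a\,\pi(a,p_j(a))\gtrsim\ell^{-6},\qquad\mathbb E_a\sum_b\pi(a,b)\lesssim\ell^6. \tag{4.16}$$

*Step 3: decoding.* Choose an independent label for each $b\in\mathbb F$, and a random ordering of $\mathbb F$. On input $a$, output the first $b$ that is accepted. By Jensen's inequality, this output equals $p_j(a)$ with probability at least

$$\frac{\pi(a,p_j(a))}{1+\sum_b\pi(a,b)}.$$

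By (4.16), $\pi\le1$ and the Cauchy–Schwarz inequality, the mean of this quantity over $a$ is $\gtrsim\ell^{-18}$. Fix labels and an ordering that attain at least this success rate.

We have $h\le\ell\lesssim h\log h$ and $|\mathbb F|=h^{42}$. The resulting circuit therefore has size polynomial in $S$ and $\ell$, and it agrees with $p_j$ on a fraction at least $h^{-19}$ of the inputs. For small $\kappa$ this exceeds

$$C_0\sqrt{h^2/|\mathbb F|}=C_0h^{-20}.$$

Theorem 2.1 gives a circuit of polynomial size for $p_j$. This circuit decides $L$ on all inputs shorter than $jh$, and $jh\gtrsim n\gtrsim\log(1/\kappa)$. ∎

**Remark.** Case (B) covers the tensor sine basis, whose first member is positive. For $N=1$, condition (4.13) is a relative $L^2$ error bound for a single weighting function. For constant $\phi$, that function solves (2.1) with a constant source and velocity $-\boldsymbol c$. The theorem therefore also applies to physics-informed networks for that problem, however they are trained.

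Theorem 4.5 allows arbitrary sources in $L^2$. The parametric setting proposed in [10] is hard even for one constant source.

**Theorem 4.6.** *Let $\Omega$ and the analytic family $\boldsymbol c_s$, $|s|\le1$, be as in case (A). Let $\phi$ be bounded, continuous and positive in $\Omega$. Put $J_\kappa(s)=(u,\phi)$, where $u$ solves (2.1) with $f=1$ and velocity $\boldsymbol c_s$. There are $\beta,C,\kappa_0>0$ such that (4.14) holds whenever $\kappa<\kappa_0$ and a network $\hat J$ of size $S$ satisfies*

$$\kappa^\beta J_\kappa(s)\le\hat J(s)\le\kappa^{-\beta}J_\kappa(s)\qquad\text{for all }|s|\le1.$$

*Proof.* We have $\kappa J_\kappa(s)=\int v$. Let $n=10k_j$ be the least level with $B^{-mn}\le\kappa$. Then $B^{mn}\le\kappa^{-3}$, so (4.1) applies.

Given $\omega=\omega(a,b)$ of length $n$, consider the configuration with first track $\omega$, second track zero and the head at the right marker. Let $s$ be the center of the interval of its left stack. It is computable from $\omega$ in polynomial time.

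If $\omega\in\mathcal Z$, its tube has $\bar\delta\le B^{-mn}\le\kappa$. By (4.7) and $v\lesssim1$,

$$\kappa J_\kappa(s)\gtrsim\|v\|^2\gtrsim2^{-\ell/4}.$$

Suppose that $\omega\notin\mathcal Z$. At its restart, any word of $\mathcal Z$ has a left stack that shares exactly $k$ initial letters with that of $\omega$, for some $k\le2k_j$. On its restart box $|z_1-s|\asymp B^{-k}$, and hence

$$\delta\asymp B^{-mk}\ge B^{-mn/5}\ge\kappa^{3/5}.$$

For all words of length at most $\ell$ we thus have $\Lambda^{-1}\lesssim\kappa^{2/5}B^\ell$. Lemma 4.2 and (4.6) give

$$\kappa J_\kappa(s)\lesssim\|v\|\lesssim2^{-\ell/2}.$$

Choose $\beta$ so small that $\kappa^{-\beta}\le2^{\ell/10}$. Evaluating $\hat J(s)$ to accuracy one then separates the two cases. Taking $a\in H^h$ and $b=1$ decides $L$ on inputs shorter than $jh$, and $jh\gtrsim\log(1/\kappa)$. ∎

**Remark.** The same proof applies to a network whose inputs are values of $\boldsymbol c_s$ at fixed sensors. These values are uniformly analytic in $s$, so stored Taylor polynomials evaluate them.

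### 4.3 The converse

The next result follows a known pattern. Noisy systems can be analyzed in small space [8], and small circuits yield small networks [24].

**Theorem 4.7.** *Let $\Omega\subset\mathbb R^d$ be bounded with analytic boundary. Let $\boldsymbol c$ and $\phi$ be analytic near $\overline\Omega$, with $\nabla\cdot\boldsymbol c=0$. For $\kappa,\varepsilon\in(0,\frac12]$ there is a ReLU network of size $(\kappa\varepsilon)^{-C}$ with $\|\psi-\hat\psi\|\le\varepsilon$. If $\mathrm{PSPACE}\subset\mathrm{P/poly}$, then size $C\log^C(1/(\kappa\varepsilon))$ suffices.*

*Proof.* Put $k=\lceil\log_2(1/(\kappa\varepsilon))\rceil$. Elliptic regularity gives $\|\psi\|_{H^2}\lesssim\kappa^{-2}$.

Use multilinear finite elements on a dyadic grid of width $\eta$. Keep every node of $\Omega$ at distance at least $3\sqrt d\,\eta$ from the boundary, and no node at distance less than $2\sqrt d\,\eta$. Cutting off $\psi$ in a boundary strip and quasi-interpolating gives an $H^1$ error $O(\eta^{1/2}\kappa^{-2})$.

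Replace $\kappa$, $\boldsymbol c$ and $\phi$ on each cell by dyadic constants with error $O(\eta)$. For $\eta\ll\kappa$ the discrete form has coercivity constant $\gtrsim\kappa$. Strang's lemma bounds the Galerkin error by $C\eta^{1/2}\kappa^{-3}$. Replacing the discrete solution on each cell by its value at one corner adds an $L^2$ error $O(\eta/\kappa)$. Thus $\eta=2^{-O(k)}$ gives total error at most $\varepsilon/2$, with nodal values of $O(k)$ bits.

The linear system has dimension $2^{O(k)}$. Its entries and its set of nodes are computable in polynomial time from a string of $k^{O(1)}$ bits. This string holds the rounded $\kappa$ and local Taylor polynomials of $\boldsymbol c$, of $\phi$, and of the signed distance near $\partial\Omega$.

Rational linear systems can be solved in space polylogarithmic in their input length, by Cramer's rule and [6, 7]. Recomputing entries when they are needed, we obtain a nodal value from the string and the node index in space $k^{O(1)}$. If $\mathrm{PSPACE}\subset\mathrm{P/poly}$, a circuit of size $k^{O(1)}$ does the same. Without that assumption, a lookup table has size $2^{O(k)}$.

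ReLU networks implement Boolean gates exactly, and can keep all gate values in $[0,1]$. They also extract the $O(k)$ binary digits of the cell containing $x$, once each threshold is replaced by a ramp of width $2^{-C'k}$. The output is bounded by $2^{O(k)}$ everywhere, independently of $C'$. For large $C'$, the ramps contribute an $L^2$ error at most $\varepsilon/2$. ∎

**Corollary 4.8.** *The following statements are equivalent.*

1. $\mathrm{PSPACE}\subset\mathrm{P/poly}$.
2. *For every problem as in Theorem 4.7, ReLU networks of size polynomial in $\log(1/(\kappa\varepsilon))$ attain $\|\psi-\hat\psi\|\le\varepsilon$ for all $\kappa,\varepsilon\in(0,\frac12]$.*
3. *For every such problem with $d=3$ and $\phi>0$ in $\Omega$, ReLU networks of size polynomial in $\log(1/\kappa)$ attain $\|\psi-\hat\psi\|\le0.99\,\|\psi\|$ for all $\kappa\in(0,\frac12]$.*

*Under Hypothesis (H), there is one such three-dimensional problem for which the least size attaining the error in statement 3 lies between $\kappa^{-\beta}$ and $\kappa^{-C}$, for some $\beta,C>0$ and all small $\kappa$.*

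*Proof.* Theorem 4.7 shows that 1 implies 2. Testing (2.2) with a fixed nonzero function $0\le\zeta\in C_c^\infty(\Omega)$ gives $\|\psi\|\gtrsim1$, so 2 implies 3.

To see that 3 implies 1, apply Theorem 4.5(A) to the language of true quantified Boolean formulas. Take $N=1$, and let $\phi$ be the defining polynomial of $\Omega$, normalized in $L^2$. For the last claim, use the language in (H) instead, together with the first bound of Theorem 4.7. ∎

## 5 Conclusion

We have identified an obstruction to representing optimal weighting functions in three dimensions. It concerns the functions themselves, so it cannot be overcome by more training data or a better optimizer. The results are as follows.

- For one analytic flow, polylogarithmic networks cannot attain any fixed relative error below one at all Péclet numbers, unless $\mathrm{PSPACE}\subset\mathrm{P/poly}$. The same is true for a smooth flow in the cube with the sine basis.
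- If that inclusion holds, polylogarithmic networks exist for all analytic data, in every fixed dimension.
- Predicting one coefficient of the best approximation along a one-parameter family of flows meets the same lower bound, even for a constant source.

The flows are worst-case examples, and the exponents $\beta$ supplied by the proof are very small. The construction needs a two-dimensional cross-section, so it makes no claim about planar flows. It also leaves open the case of unforced Euler or Stokes flows. It does show that analyticity, incompressibility and the absence of stagnation points are not enough for a general Péclet-uniform approximation theory, unless a central conjecture of complexity theory fails. Such a theory will need assumptions on the dynamics of the streamlines.
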